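\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Convergence thresholds for the two-step quantization of partially observed optimal stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

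\begin{abstract}
This paper studies how the two grid sizes must be related in the method of de Saporta, Dufour and Nivot for optimal stopping under partial observation. The method quantizes a reference measure with $N$ points, and then the filter and the observation with $M$ points. We find the exact order of its worst-case error in $(N,M)$, and show that letting both sizes tend to infinity does not ensure convergence. For observations in $\RR^n$ and a reference measure made of a regular density and $k$ atoms, the method converges for all models if and only if $M/N^{(n+k)/2}\to\infty$. If the reference measure also charges a face of intermediate dimension, no polynomial growth of $M$ is enough. For absolutely continuous reference measures we identify the limit below the threshold, which can be far from the value. We compute the whole transition in an example, and give a change of norm that removes it.
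\end{abstract}

\section{Introduction}

This paper is concerned with the numerical solution of optimal stopping problems for a partially observed Markov chain with a continuous state space. The method of de Saporta, Dufour and Nivot \cite{SDN} has two parameters. The hidden variable is first restricted to $N$ points, obtained by quantizing a reference measure $\lambda$ on $\RR^m$. The filter becomes a vector of $\RR^N$, which is then quantized with $M$ points together with the observation in $\RR^n$. A user has to choose both numbers. We ask how large $M$ must be for a given $N$, and what is computed when it is too small.

The known results on this method are upper bounds. The joint quantization of filter and observation is due to Pham, Runggaldier and Sellami \cite{PRS}, for a fixed finite state space. The bound of \cite{SDN} gives convergence when $M\to\infty$ first and $N\to\infty$ afterwards. It multiplies a power of $N$ by a quantization error in dimension about $N$, so with the usual quantization rate it requires $\log M$ to be of order at least $N\log N$. For a variant with time-dependent grids, Cleynen and de Saporta \cite{CS18} state the rate $N^{-1}+M^{-1/N}$; in \cite{CS21} they extend the two-step approach to impulse control. Other finite approximations of partially observed models are shown to be near optimal in \cite{SYL,KBY}. Lower bounds are proved in \cite{KES}, for arbitrary finite-memory controllers of a given finite model. To our knowledge, no necessary condition relating $M$ to $N$ was known, nor any polynomial sufficient condition under the assumptions of \cite{SDN}.

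We give a condition that is both necessary and sufficient. It comes from the scale of the filter. A probability vector spread over $N$ points has Euclidean norm of order $N^{-1/2}$, while the observation has size one. An optimal quantizer therefore neglects the filter until it has resolved the observation to within $N^{-1/2}$, which takes $N^{n/2}$ points. Each atom of $\lambda$ creates another coordinate of size one, and costs another factor $\sqrt N$. A face of intermediate dimension creates an unbounded number of coordinates of intermediate size. Such singular reference measures arise in the models with thresholds that motivated \cite{SDN}. Theorem~\ref{th:order} gives the exact order of the worst-case error, and the following cases are read from it.
\begin{center}
\begin{tabular}{l|l}
Reference measure $\lambda$ & Worst-case error tends to $0$ iff\\ \hline
Uniform on a box, in any dimension & $M/N^{n/2}\to\infty$\\
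The same, with $k$ atoms & $M/N^{(n+k)/2}\to\infty$\\
A square, with mass on its sides & $(\log M)/N^{1/6}\to\infty$
\end{tabular}
\end{center}
The first two conditions remain necessary if one only asks for convergence for each fixed Lipschitz model. In the third case every polynomial choice of $M$ fails for some such model (Theorem~\ref{th:threshold}). Below the first threshold, the method converges to the value obtained by treating the observations as a Markov chain (Theorem~\ref{th:memoryless}). Thus refining the hidden grid can destroy a correct answer.

Section~\ref{sec:pb} describes the problem and the method. Section~\ref{sec:approx} contains the error bounds and their consequences. Section~\ref{sec:example} treats an example in which the limit is explicit at the threshold itself. Two technical proofs are given in appendices.

\section{Problem formulation}\label{sec:pb}

We first fix some notation. The Euclidean norm is $|\cdot|$ and $B(x,\rho)$ is the closed ball. The \emph{tent} on this ball is the function $(\rho-|\cdot-x|)_+$. A bounded Lipschitz function $f$ has Lipschitz constant $L_f$ and norm $\|f\|_\LL=\sup|f|+L_f$. For a signed measure $\mu$, the total variation norm is $\|\mu\|_1$, and $\|\mu\|_*=\sup\{\mu(f):\|f\|_\LL\le1\}\le\|\mu\|_1$. As in \cite{SDN}, a measure written in place of a variable means integration in that variable.

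\subsection{Optimal stopping}

Fix probability measures $\lambda$ on $\RR^m$ and $\nu$ on $\RR^n$, and a horizon $T\ge2$. The Markov chain $(X_t,Y_t)_{0\le t\le T}$ starts at $(\bx,\by)$ and moves from $(x,y)$ according to the probability $r(u,v,x,y)\lambda(du)\nu(dv)$. The value of the problem is
\[
V=\sup_\tau\EE[H(X_\tau,Y_\tau)],
\]
where $\tau\le T$ ranges over the stopping times of $(Y_t)$. All functions are defined on the whole space; data given on closed convex sets are extended by projection. A \emph{model} is a quadruple $(r,H,\bx,\by)$ satisfying the following hypotheses of \cite{SDN} for some $K\ge2$. We denote by $\cC_K$ the class of models with a given $K$.

\medskip\noindent\textbf{Assumption A.}
\begin{itemize}
\item[(A1)] \emph{$0\le r\le K$, and $r$ is $K$-Lipschitz in each of the variables $u$, $x$, $y$.}
\item[(A2)] \emph{$r(\lambda,v,x,y)\ge1/K$ for all $v,x,y$.}
\item[(A3)] \emph{$\|H\|_\LL\le K$.}
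\end{itemize}
The exact error depends on the geometry of the reference measures, which we specify as follows.

\medskip\noindent\textbf{Assumption B.}
\begin{itemize}
\item[(B1)] \emph{$\lambda=\sum_{d\in\cD}\lambda^d$, where $\cD$ is a finite subset of $[0,m]$ containing $m$. Each $\lambda^d$ is a nonzero measure with compact support $F_d$, and there are $c,C>0$ with $c\rho^d\le\lambda^d(B(x,\rho))\le C\rho^d$ for $x\in F_d$ and $0<\rho\le1$.}
\item[(B2)] \emph{$\nu$ has compact support, and the uniform law $\nu_0$ on some cube $Q\subset\RR^n$ satisfies $\nu_0\le a\nu$ for a constant $a$.}
\end{itemize}
Both assumptions are in force throughout. The set $F_0$ of atoms of $\lambda$ is finite, and we write $k$ for its cardinality ($k=0$ if $0\notin\cD$). A density bounded above and below on a box has $\cD=\{m\}$. Clipping a variable to a box puts mass on all faces, and gives $\cD=\{0,1,\dots,m\}$.

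For a probability measure $\theta$ on $\RR^m$, set
\begin{equation}\label{eq:S}
\begin{gathered}
\Phi(v,\theta,y)(du)=\frac{r(u,v,\theta,y)}{r(\lambda,v,\theta,y)}\,\lambda(du),\\
Sf(\theta,y)=\int f\big(\Phi(v,\theta,y),v\big)\frac{r(\lambda,v,\theta,y)}{r(\lambda,\nu,\theta,y)}\,\nu(dv),
\end{gathered}
\end{equation}
where the last denominator equals $1$. The filter $\Theta_t$ and the observation $Y_t$ form a Markov chain with kernel $S$. By \cite[Theorem 2.2]{SDN}, $V=\mathfrak B^TH(\delta_\bx,\by)$, where $\mathfrak Bf=\max\{H,Sf\}$.

\subsection{The two-step method}

An optimal quantization of a random vector $Z$ with $M$ points is its nearest neighbor projection $\wh Z$ on a grid of at most $M$ points that minimizes $\|Z-\wh Z\|_2$. When there are several, one is selected by an arbitrary rule depending only on the law of $Z$ and on $M$.

Let $\Gamma_N=\{x_1,\dots,x_N\}$ be the optimal grid for $\lambda$, with cells $A_i$ and error $\epsilon_N$. Set $p_i=\lambda(A_i)$ and $\lambda_N=\sum_ip_i\delta_{x_i}$. Replacing $\lambda$ by $\lambda_N$ everywhere in \eqref{eq:S} defines a kernel $S_N$. Let $\Psi_t=(\Theta_t^N,Y_t)$ be the chain with this kernel started at $(\delta_\bx,\by)$. For $t\ge1$ we identify $\Theta^N_t$ with its vector of weights, so that $\Psi_t\in\RR^{N+n}$.

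The second step is the marginal quantization of this chain. Let $\wh\Psi_0=\Psi_0$, and for $t\ge1$ let $\wh\Psi_t=(\wh\Theta_t,\wh Y_t)$ be the optimal quantization of $\Psi_t$ with $M$ points. The output of the method is $\wh V^{N,M}=\wh V_0$, where
\[
\wh V_T=H(\wh\Psi_T),\qquad \wh V_t=\max\big\{H(\wh\Psi_t),\,\EE[\wh V_{t+1}\mid\wh\Psi_t]\big\}.
\]
Its worst-case error is
\[
\cE(N,M)=\sup_{\cC_K}|V-\wh V^{N,M}|.
\]

\section{Approximation results}\label{sec:approx}

We begin by describing the Euclidean norm on the first grid. We then bound $\cE(N,M)$ from both sides, deduce the thresholds, and study the limit below them. In Sections~\ref{sec:grid}--\ref{sec:lower}, the positive constants $c$ and $C$ depend only on $\lambda$, $\nu$ and $K$. We always suppose that $N$ is larger than such a constant. Set
\[
\omega_d=N^{\frac{m-d}{m(d+2)}},\qquad
\ell=\log\big(2+MN^{-(n+k)/2}\big),\qquad
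\eta=\max_{d\in\cD,\ d>0}\omega_d\,\ell^{-1/d}.
\]
In particular $\omega_0=\sqrt N$ and $\omega_m=1$.

\subsection{Optimal quantization}\label{sec:grid}

We use the following facts on a bounded random vector $Z$; see \cite[Theorems 4.1, 4.12 and 6.2]{GL}. Optimal quantizations exist and are \emph{stationary}, that is, $\wh Z=\EE[Z\mid\wh Z]$. If $Z$ has infinite support, the grid has exactly $M$ points and every cell has positive probability. If $Z$ has a density on $\RR^n$, then $M^{1/n}\|Z-\wh Z\|_2$ has a finite positive limit (Zador's theorem).

In particular $\Gamma_N$ lies in the convex hull of the support of $\lambda$. Compactness gives $\epsilon_N\le CN^{-1/m}$. For a function $g$, let
\[
J_Ng=\big(p_ig(x_i)\big)_{1\le i\le N}
\]
be the vector of weights of $g\lambda_N$. Since $r(\lambda_N,v,\theta,y)\ge1/K-K\epsilon_N\ge1/(2K)$, we have for $t\ge1$
\begin{equation}\label{eq:density}
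\Theta^N_t=J_Nf\quad\text{for a random function $f$ with }\|f\|_\LL\le4K^2.
\end{equation}

The next lemma gives the size of the cells on each $F_d$. Its proof compares the gain from adding a point with the cost of removing one, as in \cite{GLP}; the case of a single regular measure is treated in \cite{Zhu}. Define $h_d$ by $h_d^{d+2}=N^{-1-2/m}$, so that
\begin{equation}\label{eq:scales}
\sqrt N\,h_d^{d/2}=\omega_d,\qquad\omega_dh_d=N^{-1/m}.
\end{equation}

\begin{lemma}\label{lem:cells}
Let $d\in\cD$. Every point of $F_d$ is within $Ch_d$ of $\Gamma_N$. Moreover $\lambda^d(A_i)\le Ch_d^d$ for all $i$, and at most $Ch_d^{-d}$ cells satisfy $\lambda^d(A_i)>0$.
\end{lemma}
\begin{proof}
Let $\Delta_N=\epsilon_N^2-\epsilon_{N+1}^2$. Take $x\in F_d$ and set $\rho=\dist(x,\Gamma_N)\le C$. Adding $x$ to the grid lowers the squared distance to the grid by at least $\rho^2/2$ on $B(x,\rho/4)$. Hence
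\begin{equation}\label{eq:add}
\Delta_N\ge c\,\dist(x,\Gamma_N)^{d+2}.
\end{equation}
Any $N$ balls of radius $cN^{-1/m}$ carry at most half of $\lambda^m$. So \eqref{eq:add} with $d=m$ gives $\Delta_N\ge cN^{-1-2/m}$.

Let $s_i=\min_{j\ne i}|x_i-x_j|$. Remove $x_i$ and assign all of $A_i$ to the grid point nearest to $x_i$. By stationarity this costs $p_is_i^2$, so
\begin{equation}\label{eq:remove}
\Delta_{N-1}\le p_is_i^2.
\end{equation}
The open balls of radii $s_i/2$ about the $x_i$ are disjoint and lie in a bounded set. Thus $\sum_i(p_i+s_i^m)\le C$, and \eqref{eq:remove} applied to the smallest term gives $\Delta_{N-1}\le CN^{-1-2/m}$. Therefore $\Delta_N$ and $\Delta_{N-1}$ are both of order $h_d^{d+2}$. The first assertion now follows from \eqref{eq:add}, and the second from (B1).

Consider the cells for which $d$ is the smallest dimension with $\lambda^d(A_i)>0$. As $h_d^d$ decreases with $d$, they satisfy $p_i\le Ch_d^d$, and so $s_i\ge ch_d$ by \eqref{eq:remove}. Their centers are within $Ch_d$ of $F_d$, which by (B1) is covered by $Ch_d^{-d}$ balls of radius $h_d$. There are thus at most $Ch_d^{-d}$ such cells. Summing over the dimensions not exceeding $d$ proves the last assertion.
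\end{proof}

\begin{lemma}\label{lem:norm}
For every Lipschitz function $g$,
\begin{align}
\sqrt N\,|J_Ng|&\le C\sum_{d\in\cD}\omega_d\sup_{F_d}|g|+CL_gN^{-1/m},\label{eq:up}\\
\sqrt N\,|J_Ng|&\ge c\,\omega_d\,\lambda^d(|g|)-CL_gN^{-1/m}\qquad(d\in\cD).\label{eq:down}
\end{align}
\end{lemma}
\begin{proof}
Write $p_i=\sum_d\lambda^d(A_i)$. The triangle inequality and Lemma~\ref{lem:cells} give
\[
|J_Ng|\le C\sum_dh_d^{d/2}\Big(\sup_{F_d}|g|+L_gh_d\Big).
\]
The same lemma and the Cauchy--Schwarz inequality give
\[
\lambda^d(|g|)-CL_gh_d\le\sum_i\lambda^d(A_i)|g(x_i)|\le Ch_d^{-d/2}|J_Ng|.
\]
We conclude by \eqref{eq:scales}.
\end{proof}

\subsection{Upper bound}

We first propagate the errors, by the backward induction of \cite{BPP}. We use the classical homogeneous form of the Bellman equation, which goes back to \cite{SS}. It gives Lipschitz constants that do not depend on $N$ or $T$.

\begin{proposition}\label{prop:propagate}
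Let $D_t=\EE\big[\|\Theta_t^N-\wh\Theta_t\|_1+|Y_t-\wh Y_t|\big]$. Then
\[
|V-\wh V^{N,M}|\le C\Big(T\epsilon_N+\sum_{t=1}^TD_t\Big).
\]
This holds whenever each $\wh\Psi_t$ is a function of $\Psi_t$ and $\wh\Theta_t$ is a probability measure.
\end{proposition}
\begin{proof}
For finite nonnegative measures $\mu$, define $U_T(\mu,y)=H(\mu,y)$ and
\[
G_t(\mu,y)=\int U_{t+1}\big(r(\cdot,v,\mu,y)\lambda,v\big)\,\nu(dv),\qquad U_t=\max\{H,G_t\}.
\]
These functions are positively homogeneous in $\mu$, so $U_t=\mathfrak B^{T-t}H$ on probability measures. Since $r(\lambda,\nu,x,y)=1$, backward induction gives $|U_t(\mu,y)-U_t(\mu',y)|\le K\|\mu-\mu'\|_1$. Therefore
\begin{align*}
|G_t(\mu,y)-G_t(\mu',y')|&\le K\iint|r(u,v,\mu,y)-r(u,v,\mu',y')|\,\lambda(du)\nu(dv)\\
&\le2K^2\big(\|\mu-\mu'\|_*+\|\mu\|_1|y-y'|\big).
\end{align*}
The final bound also holds for $H$, and hence for $U_t$. We have $\|f\lambda-f\lambda_N\|_*\le\|f\|_\LL\,\epsilon_N$ and $|r(\lambda_N,\nu,\theta,y)-1|\le K\epsilon_N$. By homogeneity it follows that $|S_NU_{t+1}-G_t|\le C\epsilon_N$.

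Let $a_t=\EE|\wh V_t-U_t(\Psi_t)|$, so that $a_T\le CD_T$. The Markov property gives $\EE[U_{t+1}(\Psi_{t+1})\mid\wh\Psi_t]=\EE[S_NU_{t+1}(\Psi_t)\mid\wh\Psi_t]$. Consequently
\[
a_t\le\EE\big|\EE[\wh V_{t+1}\mid\wh\Psi_t]-G_t(\wh\Psi_t)\big|+CD_t\le a_{t+1}+C\epsilon_N+CD_t.
\]
As $D_0=0$ and $a_0=|V-\wh V^{N,M}|$, the result follows.
\end{proof}

\begin{lemma}\label{lem:cover}
If $N^{-1/m}+\eta\le c$, then $\sqrt N\,\|\Psi_t-\wh\Psi_t\|_2\le C(N^{-1/m}+\eta)$ for $t\ge1$.
\end{lemma}
\begin{proof}
Let $0<\eps\le1$ and $d>0$. The functions with $\|f\|_\LL\le4K^2$ can be split into $\exp(C\eps^{-d})$ classes, in each of which they differ by at most $\eps$ on $F_d$. This is the estimate of Kolmogorov and Tikhomirov \cite{KT}. To see it, take $2^{-j}$-nets of $F_d$ with $C2^{jd}$ points, for $1\ge2^{-j}\ge c\eps$, and round $f$ on the $j$-th net to multiples of $2^{-j}$. Given the previous level, each rounded value has a bounded number of possibilities. For $d=0$, $(C/\eps)^k$ classes suffice.

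Let $N^{-1/m}\le\zeta\le1$. Use these partitions with $\eps=\zeta/\omega_d$, and split the support of $\nu$ into sets of diameter at most $\zeta/\sqrt N$. By \eqref{eq:density} and \eqref{eq:up}, the range of $\Psi_t$ is covered by sets of diameter at most $C\zeta/\sqrt N$. Their number is at most
\[
\Big(\frac{C\sqrt N}{\zeta}\Big)^{n+k}\exp\Big(C\sum_{d>0}(\omega_d/\zeta)^d\Big)
\le N^{(n+k)/2}\exp\Big(C'\sum_{d>0}(\omega_d/\zeta)^d\Big).
\]
Take $\zeta=A(N^{-1/m}+\eta)$ for a large constant $A$, and $c=1/A$ in the statement. Then $(\omega_d/\zeta)^d\le A^{-d}\ell$ and $\ell\ge A^m$. The exponential is therefore at most $e^{\ell/2}\le e^\ell-2$, so there are at most $M$ sets. Choosing one point in each gives a grid with the required error.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

The quantizer does not depend on the reward. It is therefore enough to find one real variable that it fails to resolve, and to choose the stopping decision afterwards. We write $|I|$ for the length of an interval $I$.

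\begin{lemma}\label{lem:gap}
Let $\wh\Psi$ take at most $M$ values, with $\|\Psi-\wh\Psi\|_2\le e$. Let $w$ take values in a compact interval $I_0$, and set $\wh w=\EE[w\mid\wh\Psi]$. Suppose that, for a probability $\PP_0\le a\PP$ and some $\zeta>0$,
\[
\PP_0(\Psi\in B,\ w\in I)\le\frac{|I|}{M\zeta}
\]
for all balls $B$ of radius $2\sqrt a\,e$ and all intervals $I$. Then for some $s\in I_0$,
\[
\EE\max(w,s)-\EE\max(\wh w,s)\ge\frac{\zeta^2}{256\,a|I_0|}.
\]
\end{lemma}
\begin{proof}
The event $|\Psi-\wh\Psi|\le2\sqrt a\,e$ has $\PP_0$-probability at least $3/4$. Summing the hypothesis over the values of $\wh\Psi$, its intersection with $\{|w-\wh w|\le\zeta/8\}$ has $\PP_0$-probability at most $1/4$. Thus $\EE(w-\wh w)^2\ge\zeta^2/(128a)$. Finally,
\[
\int_{I_0}\big(\EE\max(w,s)-\EE\max(\wh w,s)\big)\,ds=\tfrac12\big(\EE w^2-\EE\wh w^2\big)=\tfrac12\EE(w-\wh w)^2,
\]
which gives the result.
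\end{proof}

The set $F_*=\bigcup_{d<m}F_d$ is compact and $\lambda^m$-null. We can therefore fix tents $\phi_0,\phi_1,\phi_2$ on balls that are centered on $F_m$ and do not meet $F_*$. We also fix a tent centered at each atom, and for each $d>0$ in $\cD$ a ball $B_d$ centered on $F_d$. All the balls involved are taken pairwise disjoint. Set $\eta_1=\min(1,\eta)$.

\begin{lemma}\label{lem:pack}
If $\eta_1\ge CN^{-1/m}$, there is a family of at least $\max(1,MN^{-n/2})$ functions $g$ with $\|g\|_\LL\le1/8$, $\lambda_N(g)=0$ and $g\phi_1=g\phi_2=0$, any two of which satisfy $\sqrt N\,|J_N(g-g')|\ge c\eta_1$.
\end{lemma}
\begin{proof}
Let $d$ attain the maximum defining $\eta$. By (B1), $B_d$ contains $L=\lceil8\ell\rceil$ disjoint balls of radius $\rho=c\ell^{-1/d}$ centered on $F_d$. Their tents $\tau_i$ satisfy $\lambda^d(\tau_i)\ge c\rho^{d+1}$. By the Varshamov--Gilbert bound, there are at least $e^{L/8}\ge e^\ell$ vectors of $L$ signs, any two differing in at least $L/4$ places. The corresponding sums $\sum_i\pm\tau_i$ are $1$-Lipschitz and are $c\ell^{-1/d}$ apart in $L^1(\lambda^d)$.

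Add to each sum all combinations of the tents at the atoms with coefficients in $N^{-1/2}\mathbb Z\cap[0,1]$. Subtract the multiple of $\phi_0$ that makes the $\lambda_N$-integral zero, and multiply by a small constant. This gives at least $e^\ell N^{k/2}\ge MN^{-n/2}$ functions. Two of them are either $c\ell^{-1/d}$ apart in $L^1(\lambda^d)$ or $cN^{-1/2}$ apart in $L^1(\lambda^0)$. In both cases \eqref{eq:down} gives the separation.
\end{proof}

We come to the first main result.

\begin{theorem}\label{th:order}
For all large $N$, all $M\ge1$ and all $T\ge2$,
\[
c\,\min\{1,N^{-1/m}+\eta\}\le\cE(N,M)\le C\,T\min\{1,N^{-1/m}+\eta\}.
\]
\end{theorem}
\begin{proof}
We have $\cE\le2K$ and $D_t\le\sqrt{N+1}\,\|\Psi_t-\wh\Psi_t\|_2$. So the upper bound follows from Proposition~\ref{prop:propagate} and Lemma~\ref{lem:cover}.

For $r\equiv1$, $H=\min\{1,\dist(x,\Gamma_N)\}$ and $\bx\in\Gamma_N$, the method returns $0$, while $V=\lambda(H)\ge cN^{-1/m}$. Hence $\cE\ge cN^{-1/m}$. It now suffices to show, under the hypothesis of Lemma~\ref{lem:pack}, that
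\begin{equation}\label{eq:goal}
\cE(N,M)\ge c\eta_1-CN^{-1/m}.
\end{equation}

\emph{The model.} Choose a combination $\phi$ of $\phi_1$ and $\phi_2$ with $\|\phi\|_\LL\le1/8$, $\lambda_N(\phi)=0$ and $\lambda_N(\phi^2)\ge c$. It vanishes on $F_*$, so $|J_N\phi|\le C/\sqrt N$ by \eqref{eq:up}. For a small constant $\eps$, set
\[
\zeta=\eps\eta_1,\qquad\sigma=\zeta/\sqrt N,\qquad L=\max\{1,\lfloor M\sigma^n\rfloor\},\qquad h=(L/M)^{1/n}.
\]
Then $\sigma/2\le h\le1$, and $h\le\sigma$ if $L\ge2$. Take $g_1,\dots,g_L$ from Lemma~\ref{lem:pack}.

Split $Q$ into $\lceil1/h\rceil^n$ equal cubes. Choose a measurable map $(j,w)$ from $\RR^n$ to $\{1,\dots,L\}\times[-\zeta,\zeta]$ that sends the uniform law on each small cube to the uniform law. Put $f_v=1+g_{j(v)}+w(v)\phi$. Take $\bx$ at distance greater than $1$ from the convex hull of the support of $\lambda$, and let $\chi$ be the tent on $B(\bx,1)$. For $|s|\le\zeta$, define
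\[
r(u,v,x,y)=\chi(x)\frac{f_v(u)}{Z}+(1-\chi(x))\frac{1+s\phi(u)}{Z_s},\qquad H(x,y)=\phi(x)-\tfrac12\chi(x),
\]
where $Z=\int\lambda(f_v)\nu(dv)$ and $Z_s=\lambda(1+s\phi)$. Here $3/5\le r\le5/3$, and the model belongs to $\cC_2$ for any $\by$.

\emph{The two values.} Under $S_N$, the observation $Y_1$ has law $\nu$ and $\Theta_1^N=f_{Y_1}\lambda_N$. So $\wh\Psi_1$ does not depend on $s$. For $t\ge2$ we have $\Theta_t^N=(1+s\phi)\lambda_N$. Write $w=w(Y_1)$ and $\wh w=\EE[w\mid\wh\Psi_1]$. By stationarity, $H(\wh\Psi_1)=\wh w\lambda_N(\phi^2)$ and $H(\wh\Psi_t)=s\lambda_N(\phi^2)$ for $t\ge2$. Stopping at time $0$ pays at most $-3/8$ and is never optimal. Thus
\[
\wh V^{N,M}=\lambda_N(\phi^2)\,\EE\max(\wh w,s).
\]
In the true problem, waiting beyond time $1$ pays $\lambda(\phi(1+s\phi))/Z_s$. Replacing $\lambda$ by $\lambda_N$ in each integral, we get
\begin{align*}
V&=\frac1Z\int\max\Big\{\lambda(\phi f_v),\ \lambda(f_v)\frac{\lambda(\phi(1+s\phi))}{Z_s}\Big\}\nu(dv)\\
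&\ge\lambda_N(\phi^2)\,\EE\max(w,s)-CN^{-1/m}.
\end{align*}

\emph{The gap.} Cover the support of $\nu$ by $\lfloor M/L\rfloor$ balls of radius $Ch$, and pair each center with each vector $J_N(1+g_j)$. Since $|wJ_N\phi|\le C\sigma$, this grid shows that $\|\Psi_1-\wh\Psi_1\|_2\le C_1h$, with $C_1$ independent of $\eps$.

Let $B$ be a ball of radius $2\sqrt a\,C_1h$. The values of $Y_1\in Q$ for which $\Psi_1\in B$ lie in a bounded number of small cubes. They also share the same index $j$. Indeed, if $L\ge2$, two indices that occur satisfy $|J_N(g_j-g_{j'})|\le C\sigma=C\eps\eta_1/\sqrt N$, and this forces $j=j'$ once $\eps$ is small. Hence, when $Y_1$ has law $\nu_0$,
\[
\PP_0(\Psi_1\in B,\ w\in I)\le C\,\frac{h^n}{L}\,\frac{|I|}{\zeta}=\frac{C|I|}{M\zeta}.
\]
Lemma~\ref{lem:gap} gives $s\in[-\zeta,\zeta]$ with $\EE\max(w,s)-\EE\max(\wh w,s)\ge c\zeta$. This proves \eqref{eq:goal}.
\end{proof}

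\subsection{Convergence thresholds}

The model in the last proof depends on $(N,M)$ and is irregular in $v$, as Assumption~A allows. The next proposition shows that neither feature is needed for the polynomial thresholds. We call a model \emph{Lipschitz} if $r$ is Lipschitz in all four variables.

\begin{proposition}\label{prop:fixed}
Let $d\in\cD$. Let $q=k$ if $d=0$, and let $q\ge0$ be any integer otherwise. Consider a sequence of pairs $(N,M)$ with $N\to\infty$ and $M=O(N^{n/2}\omega_d^q)$. Then there is a Lipschitz model in $\cC_2$, with horizon $q+3$, for which $\wh V^{N,M}$ does not converge to $V$.
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:fixed}.
\end{proof}

\begin{theorem}\label{th:threshold}
Consider a sequence of pairs $(N,M)$ with $N\to\infty$.
\begin{itemize}
\item[i)] If $\cD\subset\{0,m\}$, the following are equivalent:
\begin{itemize}
\item[(a)] $M/N^{(n+k)/2}\to\infty$;
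\item[(b)] $\cE(N,M)\to0$ for all $K$ and $T$;
\item[(c)] $\wh V^{N,M}\to V$ for every Lipschitz model and every horizon.
\end{itemize}
\item[ii)] If $\cD$ meets $(0,m)$, then $\cE(N,M)\to0$ if and only if
\[
\frac{\log M}{N^\alpha}\to\infty,\qquad\text{where }\alpha=\max_{d\in\cD}\frac{d(m-d)}{m(d+2)}.
\]
If $M$ is bounded by a power of $N$, convergence fails for some Lipschitz model and some horizon.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:order}, $\cE\to0$ if and only if $\ell/\omega_d^d\to\infty$ for every $d>0$ in $\cD$. This gives (a)$\Leftrightarrow$(b) and the first part of ii). Clearly (b) implies (c). If (a) fails, apply Proposition~\ref{prop:fixed} to a subsequence, with $(d,q)=(0,k)$, or with $(d,q)=(m,0)$ if there is no atom. For the last assertion, apply it with $0<d<m$ and $q$ large.
\end{proof}

In ii) the horizon of the counterexample must grow with the power of $N$. Indeed, in a Lipschitz model $\Psi_t$ is a Lipschitz function of $(Y_1,\dots,Y_t)$, uniformly in $N$. So $M/N^{nT/2}\to\infty$ is sufficient by Proposition~\ref{prop:propagate}.

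All the thresholds disappear if filters are compared in the classical chi-square distance. This amounts to dividing the $i$-th weight by $\sqrt{p_i}$ before running the same quantization algorithm.

\begin{corollary}\label{cor:repair}
If the second step is performed for the norm $(\sum_i\gamma_i^2/p_i+|y|^2)^{1/2}$ of $(\gamma,y)\in\RR^{N+n}$, the error is at most $CT\big(N^{-1/m}+(\log(2+M))^{-1/m}\big)$ on $\cC_K$. It thus tends to zero however $N$ and $M$ tend to infinity.
\end{corollary}
\begin{proof}
For $\gamma=J_Ng$ we have $\|\gamma\|_1\le(\sum_i\gamma_i^2/p_i)^{1/2}\le\max_{\Gamma_N}|g|$. Apply the entropy estimate in the proof of Lemma~\ref{lem:cover} on a fixed cube containing the support of $\lambda$. For $0<\zeta\le1$, it covers the range of $\Psi_t$ by $\exp(C\zeta^{-m})$ sets of diameter at most $\zeta$ in the new norm. Now use Proposition~\ref{prop:propagate}.
\end{proof}

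\subsection{The limit below the threshold}

Define $V^\circ=V_0^\circ$ from the original chain by $V_T^\circ=\EE[H(X_T,Y_T)\mid Y_T]$ and
\[
V_t^\circ=\max\big\{\EE[H(X_t,Y_t)\mid Y_t],\ \EE[V_{t+1}^\circ\mid Y_t]\big\}.
\]
This recursion conditions on the current observation alone. To show that the method converges to it, we need to know that a small change in the distances alters few assignments of a nearly optimal quantizer.

\begin{lemma}\label{lem:margin}
Let $\mu$ be an absolutely continuous law with compact support in $\RR^n$, with optimal quantization errors $e_M$. For each $M$, let $z_1,\dots,z_M$ be points, not necessarily distinct, with $\int\min_j|y-z_j|^2\mu(dy)\le(1+o(1))e_M^2$. Let $\delta_M=o(M^{-2/n})$. Then the set of $y$ for which at least two indices $i$ satisfy $|y-z_i|^2\le\min_j|y-z_j|^2+\delta_M$ has $\mu$-measure tending to zero.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:margin}.
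\end{proof}

\begin{theorem}\label{th:memoryless}
Suppose that $\cD=\{m\}$ and that $\nu$ is absolutely continuous. For every model and every horizon, as $N,M\to\infty$,
\[
\wh V^{N,M}\to\begin{cases}V&\text{if }M/N^{n/2}\to\infty,\\ V^\circ&\text{if }M/N^{n/2}\to0.\end{cases}
\]
\end{theorem}
\begin{proof}
The first case is in Theorem~\ref{th:threshold}. For the second, view $\Theta_t$, $\Theta_t^N$ and $\wh\Psi_t$ as functions of the observations. Let $\PP$ and $\PP_N$ be the laws of $(Y_1,\dots,Y_T)$ under $S$ and $S_N$. By (A1), (A2) and induction on $t$, $\|\Theta_t^N-\Theta_t\|_*\to0$ uniformly. Hence $d\PP_N/d\PP\to1$ uniformly.

Fix $t\ge1$, and let $(\gamma_j,z_j)_{j\le M}$ be the grid of $\wh\Psi_t$. By \eqref{eq:density} and \eqref{eq:up}, $|\Theta_t^N|^2\le C/N$. By stationarity, $|\gamma_j|^2\le C/N$ as well. Note that $1/N=o(M^{-2/n})$. Comparison with an optimal grid for $Y_t$, completed by zero filter coordinates, shows that the $z_j$ satisfy the hypothesis of Lemma~\ref{lem:margin} for the law of $Y_t$ under $\PP$. Let $\iota$ be the index of $\wh\Psi_t$, and $\iota'$ the first index minimizing $|Y_t-z_j|$. Since $|Y_t-z_\iota|^2\le|Y_t-z_{\iota'}|^2+C/N$, the lemma gives $\PP(\iota\ne\iota')\to0$.

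We claim that, for uniformly bounded $\xi_N$ converging to $\xi$ in $L^1(\PP)$,
\begin{equation}\label{eq:cond}
\EE_N[\xi_N\mid\wh\Psi_t]\to\EE[\xi\mid Y_t]\quad\text{in }L^1(\PP).
\end{equation}
Put $a_j=\EE_N[\xi_N;\iota=j]$, $b_j=\PP_N(\iota=j)$, $a_j'=\EE[\xi;\iota'=j]$ and $b_j'=\PP(\iota'=j)$. Then
\[
\sum_{j:\,b_j'>0}b_j'\Big|\frac{a_j}{b_j}-\frac{a_j'}{b_j'}\Big|\le\sum_j\big(|a_j-a_j'|+C|b_j-b_j'|\big)\to0.
\]
So the left side of \eqref{eq:cond} may be replaced by $\EE[\xi\mid\iota']=\EE[g(Y_t)\mid\iota']$, where $g(Y_t)=\EE[\xi\mid Y_t]$. If $g$ is Lipschitz, this tends to $g(Y_t)$ because $\EE|Y_t-z_{\iota'}|\to0$. The general case follows by density in $L^1$, which proves \eqref{eq:cond}.

By stationarity, $H(\wh\Psi_t)=\EE_N[H(\Theta_t^N,\wh Y_t)\mid\wh\Psi_t]$, and $H(\Theta_t^N,\wh Y_t)\to H(\Theta_t,Y_t)$ in $L^1(\PP)$. So \eqref{eq:cond} gives $H(\wh\Psi_t)\to\EE[H(X_t,Y_t)\mid Y_t]$. Backward induction, using \eqref{eq:cond} with $\xi_N=\wh V_{t+1}$, gives $\wh V_t\to V_t^\circ$ for $t\ge1$. Taking expectations settles $t=0$.
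\end{proof}

\begin{remark}\rm
The limit $V^\circ$ can exceed the value by almost the whole range of the reward. Let $\lambda$ and $\nu$ be uniform on $[-2,-1]\cup[1,2]$, and let $\eps$ be small. Let the sign of $X_t$ be constant from time $1$ on, and positive with probability $\eps$. Let the sign of $Y_t$ report it with independent errors of probability $\eps^2$, all absolute values being independent and uniform. The reward is $1$ on $[1,2]$, and $0$ on $[-2,-1]$ and at $\bx=0$. Lipschitz extension gives a model. Here $V=\eps$, and knowing the whole trajectory would not help. In the recursion for $V^\circ$, a positive observation has probability at least $\eps^2$ at every step. Hence $V^\circ$ tends to $\PP(X_1>0\mid Y_1>0)=(1+\eps)/(1+2\eps)$ as $T\to\infty$.
\end{remark}

\section{A solvable example}\label{sec:example}

We now describe what happens at the threshold in a simple model. Take $m=n=1$, $T=2$ and $\bx=\by=0$. Let $\lambda$ be uniform on $[-1,1]$ and $\nu$ uniform on $\{1/2\le|y|\le1\}$. Writing $[x]$ for the projection of $x$ on $[-1,1]$, set
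\[
r(u,v,x,y)=1+[u]\,[2y],\qquad H(x,y)=[x].
\]
The observations are independent. If $W$ is the sign of $Y_1$, the conditional rewards at times $0$, $1$, $2$ are $0$, $0$, $W/3$. Thus $V=1/6$ and $V^\circ=0$.

The optimal grid for $\lambda$ consists of the midpoints of $N$ equal intervals. We have $\Theta_1^N=\lambda_N$ and $\Theta_2^N=(1+Wx)\lambda_N$. So $\Psi_2$ is an isometric image of $(Y_2,\kappa W)$, with $\kappa^2=\lambda_N(x^2)/N\sim1/(3N)$. For large $M$, every point of the support of $\nu$ is at distance less than $1/2$ from the grid of $\wh Y_1$, so $\wh\Psi_1$ determines $W$. Let $\wh W=\EE[W\mid\wh\Psi_2]$. Since $\EE\wh W=0$ and $\EE[W\wh W]=\EE\wh W^2$, we get $\EE[\wh W\mid\wh\Psi_1]=W\,\EE\wh W^2$. Therefore
\begin{equation}\label{eq:ex}
\wh V^{N,M}=\tfrac12\,\lambda_N(x^2)\,\EE\wh W^2.
\end{equation}
It remains to quantize two close parallel rows. For $\beta>0$ and $|w|\le1$, set
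\[
g_\beta(w)=\big(\beta-(1-w)^2\big)_+^{3/2}+\big(\beta-(1+w)^2\big)_+^{3/2},\qquad\beta_*=\frac1{1-2^{-2/3}}\approx2.70.
\]

\begin{lemma}\label{lem:g}
The set of maximizers of $g_\beta$ is $\{0\}$ if $\beta>\beta_*$, $\{0,\pm1\}$ if $\beta=\beta_*$, and $\{\pm1\}$ if $\beta<\beta_*$.
\end{lemma}
\begin{proof}
Let $\beta\ge\beta_*$, $b=\beta-1>4/3$ and $0<w\le1$. Suppose first that $(1+w)^2\le\beta$, and put $t=b-w^2>0$. The Cauchy--Schwarz inequality gives $(g_\beta(w)/2)^2\le t(t^2+4w^2)$. This is less than $b^3=(g_\beta(0)/2)^2$, because $b^3-t^3\ge3btw^2>4tw^2$. If $(1+w)^2>\beta$, then $g_\beta(w)\le\beta^{3/2}\le g_\beta(0)$, with equality throughout exactly when $w=1$ and $\beta=\beta_*$.

The case $\beta<\beta_*$ follows. Indeed $\beta^{-3/2}g_\beta(w)$ is nondecreasing in $\beta$, and for $\beta<\beta_*$ it equals $1$ at $w=1$ and is less than $1$ at $w=0$.
\end{proof}

\begin{theorem}\label{th:example}
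Let $\gamma_1=\frac12\sqrt{3(2^{2/3}-1)}\approx0.664$ and $\gamma_2=2^{2/3}\gamma_1\approx1.054$. If $N\to\infty$ and $M/\sqrt N\to\gamma\in(0,\infty)$, then
\[
\wh V^{N,M}\to\frac p6,\qquad\text{where }p=\min\Big\{1,\frac{(\gamma-\gamma_1)_+}{\gamma_2-\gamma_1}\Big\}.
\]
\end{theorem}
\begin{proof}
Rescale by $1/\kappa$. The two rows are then at heights $\pm1$, each has length $1/\kappa$, and the number of grid points per unit length is $M\kappa\to\rho=\gamma/\sqrt3$. A cell whose center has height $w$, and which meets the rows in sets of lengths $L_\pm$, has probability $\frac\kappa2(L_++L_-)$. Its contribution to the squared quantization error $D$ is at least $\frac\kappa2\sum_\pm\big(L_\pm^3/12+(1\mp w)^2L_\pm\big)$. Define
\[
\Sigma(L_+,L_-,w)=\sum_\pm\Big(\frac{L_\pm^3}{12}-\big(\beta-(1\mp w)^2\big)L_\pm\Big)+\frac43\max g_\beta.
\]
Summing over the cells gives
\begin{equation}\label{eq:dual}
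D\ge\beta-\frac23M\kappa\max g_\beta+\frac\kappa2\sum_{\rm cells}\Sigma.
\end{equation}
The minimum of $L^3/12-AL$ over $L\ge0$ is $-\frac43A_+^{3/2}$, attained only at $L=2\sqrt{A_+}$. So $\Sigma\ge0$, and by Lemma~\ref{lem:g} it vanishes exactly at the following shapes:
\begin{itemize}
\item if $\beta\ge\beta_*$, the \emph{mixed} cell, with $w=0$ and $L_+=L_-=2\sqrt{\beta-1}$;
\item if $\beta\le\beta_*$, the \emph{pure} cells, with $w=\pm1$, $L_\pm=2\sqrt\beta$ and $L_\mp=0$.
\end{itemize}
Paving both rows takes $\rho_1=1/(2\sqrt{\beta-1})$ mixed cells, or $\rho_2=1/\sqrt\beta$ pure cells, per unit length. At $\beta=\beta_*$ these numbers are $\gamma_1/\sqrt3$ and $\gamma_2/\sqrt3$.

If $\gamma<\gamma_1$, choose $\beta>\beta_*$ with $\rho_1=\rho$. If $\gamma>\gamma_2$, choose $\beta<\beta_*$ with $\rho_2=\rho$. Otherwise take $\beta=\beta_*$, so that $\rho=(1-p)\rho_1+p\rho_2$. Pave a fraction $p$ of the length with pure cells and the rest with mixed cells, adjusting their lengths by a factor $1+o(1)$ so as to use at most $M$ cells. This shows that $D\le\beta-\frac23\rho\max g_\beta+o(1)$. By \eqref{eq:dual}, the optimal grid satisfies $\kappa\sum\Sigma\to0$.

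Let $\Xi(L_+,L_-,w)$ be continuous, of at most linear growth, and zero wherever $\Sigma$ is zero. Since $\Sigma$ grows cubically, $|\Xi|\le\eps+C_\eps\Sigma$ for every $\eps>0$. Hence $\kappa\sum\Xi\to0$. By stationarity, $\wh W=w$ on each cell. If $\beta\ne\beta_*$, the choice $\Xi=(L_++L_-)(w^2-p)$ gives $\EE\wh W^2\to p$. If $\beta=\beta_*$, take $\Xi=1-\frac12(L_++L_-)\big((1-w^2)\rho_1+w^2\rho_2\big)$. Then $\rho_1+(\rho_2-\rho_1)\EE\wh W^2\to\rho$, so again $\EE\wh W^2\to p$. We conclude by \eqref{eq:ex}.
\end{proof}

Thus, for a large fixed $M$, the method is accurate for large $N$ up to about $0.90M^2$, and returns nearly $0$ once $N$ exceeds about $2.27M^2$.

\appendix

\section{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

We build a model whose filter stores the last few observations. The oldest one determines the reward, and it is stored in a direction of Euclidean size $N^{-1/2}$. Constants may now depend on $q$ and on the sequence $(N,M)$.

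\emph{The model.} Let $R=q+2$ and $T=R+1$. Take five balls centered on $F_m$ and not meeting $F_*$, and $q$ balls centered on $F_d$, all pairwise disjoint. Let $\phi$ be the tent on the first ball and $\tau_1,\dots,\tau_q$ the tents on the last $q$. From two disjoint pairs of the four remaining tents, form functions $\psi_0$ and $\psi_R$ with mean zero and norm one in $L^2(\lambda)$. Orthonormalize $1,\phi,\tau_1,\dots,\tau_q$ into $1,\psi_1,\dots,\psi_{R-1}$. Then $1,\psi_0,\dots,\psi_R$ are orthonormal.

Choose $\bx$ outside the convex hull of the support of $\lambda$. Modify the $\psi_j$ outside this hull, keeping them bounded and Lipschitz, so that $\psi_0(\bx)=1$ and $\psi_j(\bx)=0$ for $j\ge1$. Identities between functions below are meant on the hull. Let $\sigma:\RR^n\to[-1,0]$ be Lipschitz, affine and nonconstant on $Q$, and zero at some point $\by$. For a small $\eps>0$, set
\[
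r(u,v,x,y)=1+\eps\Big(\psi_0(x)\psi_0(u)+\sigma(y)\psi_1(u)+\sum_{j=2}^R\psi_{j-1}(x)\psi_j(u)\Big).
\]
This density satisfies (A1) and (A2) with $K=2$. It does not depend on $v$, so the observations are independent with law $\nu$, under both $S$ and $S_N$. We have $\Theta_t(\psi_0)=\eps^t$. For $j\ge1$, $\Theta_t(\psi_j)$ equals $\eps^j\sigma(Y_{t-j})$ if $t>j$, and $0$ otherwise.

\emph{The approximate filter.} Put $\psi_j^N=\psi_j-\lambda_N(\psi_j)\phi/\lambda_N(\phi)$. These functions are centered under $\lambda_N$ and converge to $\psi_j$ in $\|\cdot\|_\LL$. For large $N$, together with $1$, they form a basis of the span of $1,\psi_0,\dots,\psi_R$. Thus
\[
\Theta_T^N=\Big(1+\sum_{j=0}^Rb_j\psi_j^N\Big)\lambda_N.
\]
The $b_j$ are rational functions of $\sigma(Y_1),\dots,\sigma(Y_R)$. Their coefficients are built from the numbers $\lambda_N(\psi_i)$ and $\lambda_N(\psi_i\psi_j)$, which converge, and their denominators stay away from zero. So they converge, uniformly and with their derivatives, to $b_0=\eps^T$ and $b_j=\eps^j\sigma(Y_{T-j})$.

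By (B2) and the inverse function theorem, the law of the bounded vector $z=(Y_T,b_1,\dots,b_R)$ dominates a fixed multiple of Lebesgue measure on a fixed ball. Hence there is a probability $\PP_0\le C\PP$ under which $z$ is uniform on that ball.

\emph{A volume estimate.} For $z=(y,b)\in\RR^{n+R}$, set
\[
|z|_N^2=|y|^2+\Big|J_N\sum_{j=1}^Rb_j\psi_j^N\Big|^2,\qquad\Lambda(h)=\{z:|z|\le1,\ |z|_N\le h\},
\]
and let $\operatorname{vol}(h)$ be the volume of $\Lambda(h)$. By \eqref{eq:up}, $|J_N\psi_0^N|$ and $|J_N\psi_R^N|$ are at most $C/\sqrt N$. The $q$ functions $\tau_i-\lambda(\tau_i)\phi/\lambda(\phi)$ lie in the span of $\psi_1,\dots,\psi_{R-1}$ and are linearly independent in $L^1(\lambda^d)$. By \eqref{eq:down}, $|z|_N^2\ge|y|^2+c\,\omega_d^2|b|^2/N$ when $b$ belongs to the corresponding subspace $E$ of dimension $q$. Integrating over the sections of $\Lambda(h)$ parallel to $\RR^n\times E$, we obtain
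\begin{equation}\label{eq:vol}
\operatorname{vol}(h)\le C\,(h\sqrt N)^{n+q}\,N^{-n/2}\omega_d^{-q}.
\end{equation}

A maximal packing shows that the range of $z$ is covered by at most $C_0/\operatorname{vol}(h)$ translates of $\Lambda(h)$. Choose $h$ with $\operatorname{vol}(h)=C_0/M$; if $M$ is too small for this, take $h=1$. By \eqref{eq:vol} and the hypothesis on $M$, we have $h\ge c/\sqrt N$. In both cases, therefore,
\[
\operatorname{vol}(h)\le C_0/M,\qquad\|\Psi_T-\wh\Psi_T\|_2\le Ch.
\]

Let $w=b_R$, let $B$ be a ball whose radius is a fixed multiple of $h$, and let $I$ be an interval of positive length. The values of $z$ on the event $\{\Psi_T\in B,\ w\in I\}$ form a bounded set of $|\cdot|_N$-diameter at most $Ch$. Translate this set along the last coordinate by the multiples of $2|I|$ in $[0,1]$. There are at least $1/(2|I|)$ translates, and they are disjoint. Since $|J_N\psi_R^N|\le Ch$, they all lie in one translate of $C\Lambda(h)$. Thus
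\[
\PP_0(\Psi_T\in B,\ w\in I)\le C|I|\operatorname{vol}(h)\le C|I|/M.
\]

\emph{The reward.} Let $\wh w=\EE[w\mid\wh\Psi_T]$. Lemma~\ref{lem:gap} gives numbers $s_N\in[-1,o(1)]$ with $\EE\max(w,s_N)-\EE\max(\wh w,s_N)\ge c$. Pass to a subsequence along which $s_N\to s\le0$. The same difference at $s$ is then at least $c-o(1)$.

Take $H=\psi_R+\beta\psi_0$, where $\beta\le0$ is given by $\beta(\eps^{T-1}-\eps^T)=s$. The quantizers do not depend on this choice. For $t<T$ the conditional reward is $\beta\eps^t$, which is nondecreasing in $t$. At time $T$ it is $\beta\eps^T+\eps^R\sigma(Y_1)$, which is known at time $T-1$. Hence
\[
V=\beta\eps^T+\EE\max(w,s)+o(1).
\]
By stationarity, $H(\wh\Psi_t)=\beta\eps^t+o(1)$ for $t<T$ and $H(\wh\Psi_T)=\beta\eps^T+\wh w+o(1)$, uniformly. Using Jensen's inequality,
\begin{align*}
\wh V^{N,M}&=\beta\eps^T+\EE\max\big(\EE[\wh w\mid\wh\Psi_{T-1}],s\big)+o(1)\\
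&\le\beta\eps^T+\EE\max(\wh w,s)+o(1)\ \le\ V-c+o(1).
\end{align*}
Multiplying $H$ by a small constant puts the model in $\cC_2$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:margin}}\label{app:margin}

Let $h=M^{-1/n}$. By Zador's theorem, $e_M\sim c_\mu h$ with $c_\mu>0$. Fix $A>1$ and $0<\eps<1$. Let $\mathcal J$ be a maximal set of indices whose points are pairwise more than $\eps h$ apart. The corresponding grid has error at most $(c_\mu+\eps+o(1))h$. By Zador's theorem again, at most $(C\eps+o(1))M$ indices lie outside $\mathcal J$.

Call $y$ \emph{ambiguous} if it belongs to the set in the statement. Suppose that $y$ is ambiguous and within $Ah$ of the grid, and let $i\ne j$ be two indices as in the statement. For large $M$, both $z_i$ and $z_j$ are within $2Ah$ of $y$. The points $y$ for which one of these indices is outside $\mathcal J$ occupy a volume at most $(C\eps+o(1))A^n$.

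If both indices are in $\mathcal J$, then $\big||y-z_i|^2-|y-z_j|^2\big|\le\delta_M$ confines $y$ to the intersection of $B(z_i,2Ah)$ with a slab of width at most $\delta_M/(\eps h)$. There are at most $CM(A/\eps)^n$ pairs of $\mathcal J$ at distance at most $4Ah$. These points $y$ therefore occupy a volume at most $C_{A,\eps}\,\delta_M/h^2=o(1)$.

As $\eps$ is arbitrary, the set of ambiguous points within $Ah$ of the grid has Lebesgue measure tending to zero. By absolute continuity, its $\mu$-measure tends to zero too. By Markov's inequality, the points farther than $Ah$ from the grid have $\mu$-measure at most $c_\mu^2/A^2+o(1)$. Letting $A\to\infty$ ends the proof. \hfill$\Box$

\end{document}
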